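\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathrm e}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Multilayer hypergraph clustering with unbounded hyperedge sizes: sharp thresholds for the semidefinite relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
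\maketitle

\begin{abstract}
We study exact community recovery from the aggregate similarity matrix of a multilayer hypergraph stochastic block model on $N$ nodes. Alaluusua, Avrachenkov, Vinay Kumar and Leskel\"a proved that a semidefinite program (SDP) succeeds when an information quantity $I$ exceeds one, for a fixed number of layers, fixed hyperedge sizes and logarithmic degrees. We let all of these vary with $N$. In the assortative case, $I>1$ remains sufficient for sizes up to $o(N)$, provided that the largest and smallest sizes have ratio $o(\log N)$. We prove a disassortative counterpart and a matching converse. The restriction on the ratio is optimal. Beyond it, for subpolynomial sizes and degrees and under regularity conditions, we show that the SDP has a sharp tightness threshold $J=1$, where $J\le I$ is an explicit max--min quantity that treats assortative and disassortative data differently.

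\medskip\noindent\textbf{Keywords:} hypergraph SBM, community detection, semidefinite programming, multilayer, nonbacktracking operator

\noindent\textbf{MSC2020:} 05C65, 05C80, 60B20, 62H30, 90C22
\end{abstract}

\section{Introduction}

Interactions within groups are often stored as pair counts: for any two individuals, one records how many groups contained both. The groups may come from many sources, and some of them may be large. Two examples show that neither the number of sources nor the group size need stay bounded as the population grows.
\begin{enumerate}
\item \textbf{Co-authorship}: Each journal is a layer and each article is a hyperedge. Articles by two or three authors are counted together with articles by large consortia.
\item \textbf{Messaging}: Each channel is a layer and each conversation is a hyperedge. Private exchanges are counted together with occasional announcements to long lists of recipients.
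\end{enumerate}

We use the multilayer hypergraph stochastic block model (HSBM) of \cite{AAKL}, with parameters that may all depend on $N$. The labels $\sigma\in\{\pm1\}^N$ are uniform subject to the communities $V_\pm=\{i:\sigma_i=\pm1\}$ having size $n=N/2$. There are $M$ layers, and layer $m$ has hyperedge size $d_m\ge2$. We put $d=\max_m d_m$ and $d_0=\min_m d_m$. A set of $d_m$ nodes, $r$ of which lie in $V_-$, is a hyperedge of layer $m$ with probability $p^{(m)}_{(r,d_m-r)}$, independently over sets and layers. The model is symmetric, meaning that $p^{(m)}_{(r,d_m-r)}=p^{(m)}_{(d_m-r,r)}$. The setting of \cite{AAKL} is the special case
\begin{equation}\label{eq:fixed}
p^{(m)}_{t}=\frac{\alpha^{(m)}_t\log N}{\binom{N-1}{d_m-1}},\qquad M,\ d_m,\ \alpha^{(m)}_t>0\ \text{ fixed}.
\end{equation}

A \emph{candidate} $e$ is a layer together with a node set of that layer's size. We identify it with the node set when convenient, and write $p_e$ for its probability and $A_e$ for the indicator that it is a hyperedge. We observe only the aggregate similarity matrix
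\[
W_{ij}=\sum_{e\ni i,j}A_e\quad(i\ne j),\qquad W_{ii}=0.
\]
An estimator $\hat\sigma$ achieves \emph{exact recovery} if $\hat\sigma=\pm\sigma$ with high probability (whp), that is, with probability tending to one.

The main theorem of \cite{AAKL} says that, under \eqref{eq:fixed}, an SDP achieves exact recovery when a quantity $I$ exceeds one. We determine how far this criterion extends, and we find the criterion that replaces it when large hyperedges make it false.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} states the algorithm and our two theorems, and Section~\ref{sec:examples} evaluates the thresholds in examples. Section~\ref{sec:analysis} contains the proofs, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related work}\label{sec:related}

For graphs, the exact recovery threshold was found in \cite{ABH}, and an SDP was shown to attain it in \cite{Ban,HWX}. Kim, Bandeira and Goemans \cite{KBG} applied this SDP to the similarity matrix of a homogeneous uniform HSBM and showed that it is not tight when $I<1$. Gaudio and Joshi \cite{GJ} proved tightness when $I>1$. Alaluusua, Avrachenkov, Vinay Kumar and Leskel\"a \cite{AAKL} extended the positive result to \eqref{eq:fixed}, which covers inhomogeneous and disassortative layers. Wang \cite[Theorem D.1]{Wang} gives both directions for homogeneous assortative layers of several sizes. All these hypergraph results concern fixed sizes. In particular, \cite{AAKL} rests on a norm bound from \cite{LKC} whose constant depends on the size, and adds this bound over the layers.

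For fixed sizes, the information-theoretic threshold given the whole hypergraph is known \cite{DW,ZT}. In the uniform case it can be reached from $W$ by first reconstructing the hypergraph, as shown by Bresler, Guo and Polyanskiy \cite{BGP}. Thus $I$ describes the SDP, and other algorithms can do better. Growing sizes are allowed in the spectral analyses \cite{CZ,GD}, which give sufficient conditions without sharp constants.

Our methods come from sparse random matrix theory. We adapt the nonbacktracking moment method of Benaych-Georges, Bordenave and Knowles \cite{BBK}. From Alt, Ducatez and Knowles \cite{ADK} we take the strategy of combining a degree-dependent quadratic form bound with pruned neighbourhoods and radial test vectors. Ihara--Bass formulas for hypergraphs appear in \cite{CEH,SZ}, and our determinant identity is a centred version of the weighted formula of Fernandez, Stephan and Zhu \cite{FSZ}. The correction in our threshold is of the kind suggested by the cavity method; see \cite{JMR} for its use with SDPs. Guo, Fang and Lu \cite{GFL} study a related competition between local fluctuations and spectral noise, for graphs with logarithmically many communities.

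The differences from \cite{AAKL,GJ,KBG,Wang} are as follows.
\begin{enumerate}
\item The number of layers is arbitrary, and the sizes and degrees may grow polynomially, with no loss in the threshold constant.
\item Our converses cover inhomogeneous and disassortative models with growing sizes.
\item We identify a regime in which $I>1$ is no longer sufficient, and determine the threshold there.
\end{enumerate}

\section{Algorithm and main results}\label{sec:main}

The algorithm is that of \cite{AAKL}, with the balance constraint written as in \cite{GJ,KBG}. It relaxes the maximization of $s\,x^TWx$ over balanced $x\in\{\pm1\}^N$.

\begin{algorithm}[h]
\caption{Input: $W$ and $s\in\{\pm1\}$. Output: $\hat\sigma$.}\label{alg}
\begin{algorithmic}[1]
\State Find a solution $X^*$ of
\begin{equation}\label{eq:sdp}
\max\ s\tr(WX)\quad\text{subject to}\quad X\succeq0,\quad X_{ii}=1\ \ (i\le N),\quad \one^TX\one=0.
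\end{equation}
\State Return the signs of a leading eigenvector of $X^*$.
\end{algorithmic}
\end{algorithm}

We call the SDP \emph{tight} if $\sigma\sigma^T$ is its unique solution. In that case $\hat\sigma=\pm\sigma$.

Seen from a node $i\in e$, a candidate has $k=|e|-1$ other members and \emph{margin} $\chi=\sum_{j\in e\setminus\{i\}}\sigma_i\sigma_j$. For a function $f$ of these two numbers, let
\[
\av f=\sum_{e\ni i}p_e\,f(k_e,\chi_{e,i}).
\]
By symmetry this does not depend on $i$. Thus $\Delta=\av1$ is the expected degree and $v=\av k$ is the expected row sum of $W$. Define the assortativity, the mean margin and the information quantity by
\[
\xi=\frac{\av\chi}{\log N},\qquad \mu=|\xi|\log N,\qquad
I=\frac1{\log N}\sup_{\lambda\in\mathbb R}\av{1-\ee^{-\lambda\chi}}.
\]
Under \eqref{eq:fixed}, $\xi$ and $I$ converge to the constants so named in \cite{AAKL}. Throughout, $\xi\neq0$ and $s=\sgn\xi$. By concavity, the supremum may be restricted to $s\lambda\ge0$.

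Sharpness requires that no single hyperedge carries much of the margin. We use the following condition, in which $y_-=\max(-y,0)$.
\begin{itemize}
\item[(A)] For a constant $C_0\geq1$, we have $|\chi|\le C_0|\xi|$ whenever $p_e>0$, and
\[
C_0^{-1}\xi^2\log N\le\av{(s\chi)_-^2}\le\av{\chi^2}\le C_0\,\xi^2\log N.
\]
\end{itemize}
It holds under \eqref{eq:fixed}, and it keeps $I$ of constant order.

\begin{theorem}\label{thm:I}
Let $M$ be arbitrary, $d=o(N)$ and $v=o(N^2)$. Suppose that either
\begin{itemize}
\item[(i)] $s=+1$ and $d/d_0=o(\log N)$, or
\item[(ii)] $s=-1$, and $d=o(\log N)$ or $v=o(\mu^2)$.
\end{itemize}
If $\liminf I>1$, then whp the SDP is tight, so Algorithm~\ref{alg} achieves exact recovery. Conversely, if $\limsup I<1$, condition (A) holds and $\max_ep_e\to0$, then whp $\sigma\sigma^T$ is not a solution of \eqref{eq:sdp}.
\end{theorem}

The first assertion does not need (A), and it contains \cite[Theorem 1]{AAKL}. Condition (i) is automatic for assortative models with a common hyperedge size. Section~\ref{sec:examples} shows that none of the three $o(\cdot)$ conditions in (i) and (ii) can be weakened to $O(\cdot)$.

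To go beyond these conditions, we charge each hyperedge a penalty that depends on its size. For $g>0$ with $s(d-1)g<1$, set
\begin{equation}\label{eq:kappa}
\kappa_k(g)=\frac{kg}{1-skg},\qquad
\Phi(g)=g\av{s\chi-\kappa_k(g)},
\end{equation}
and let
\begin{equation}\label{eq:J}
I(g)=\frac1{\log N}\sup_{\lambda\ge0}\av{1-\ee^{-\lambda(s\chi-\kappa_k(g))}},\qquad
J=\sup_g\,\min\{\Phi(g),I(g)\}.
\end{equation}
The function $I(g)$ is nonincreasing and $J\le I$. Like $I$, the quantity $J$ is multiplied by $t$ when all probabilities are multiplied by $t$. In the proof, $\Phi(g)>1$ controls the bulk of the spectrum of the dual certificate, and $I(g)>1$ controls the worst node. The relevant scaling is the following.
\begin{itemize}
\item[(B)] We have $\mu=N^{o(1)}$ and $d+\sqrt v=O(\mu)$, and the expected number of hyperedges of size $d$ tends to infinity.
\end{itemize}

\begin{theorem}\label{thm:J}
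Let $M$ and the mixture of sizes be arbitrary, subject to (A) and (B). If $\liminf J>1$, then whp the SDP is tight, so Algorithm~\ref{alg} achieves exact recovery. If $\limsup J<1$, then whp $\sigma\sigma^T$ is not a solution of \eqref{eq:sdp}.
\end{theorem}

\begin{remark}
The parameter $g$ is used only in the analysis. As in \cite{KBG}, the negative statements concern the solution of \eqref{eq:sdp}. They do not exclude that rounding a different solution, or running another algorithm, recovers $\sigma$.
\end{remark}

\section{Numerical illustrations}\label{sec:examples}

We evaluate the formulas in three families; no simulation is involved. The \emph{imbalance} of a set $e$ of size $r$ is $\omega=|\sum_{j\in e}\sigma_j|$. Its nodes have margins
\begin{equation}\label{eq:margins}
\chi=\omega-1\ \text{ at }\tfrac{r+\omega}2\text{ nodes},\qquad \chi=-\omega-1\ \text{ at }\tfrac{r-\omega}2\text{ nodes}.
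\end{equation}

\paragraph{Large assortative hyperedges.} Let all hyperedges have size $d\to\infty$, with $d=o(N)$, and imbalance $\omega\sim\vartheta d$, where $0<\vartheta<1$. Let $\Delta=\alpha\log N$. By \eqref{eq:margins}, condition (A) holds and $I\to\alpha(1-\sqrt{1-\vartheta^2})$. Theorem~\ref{thm:I} gives the sharp threshold $\alpha(1-\sqrt{1-\vartheta^2})=1$.

\paragraph{A few large hyperedges.} To the model \eqref{eq:fixed}, add a layer of hyperedges of imbalance $0$ and even size $d\sim b\log N$, with expected number $\log\log N$. The limits of $\xi$ and $I$ do not change. If $\xi<0$, then Theorem~\ref{thm:I}(ii) applies and the threshold remains $I=1$.

If $\xi>0$, then $\Phi(g)\le\mu/(d-1)$ for all $g$. For $g=(1-\eta)/(d-1)$ with fixed $\eta\in(0,1)$, we have $\Phi(g)=(1-\eta)\xi/b+o(1)$ and $I(g)=I+o(1)$. Hence
\[
J=\min\{I,\xi/b\}+o(1).
\]
So these few hyperedges destroy tightness when $b>\xi$, although $I$ is unaffected. They leave the threshold $I=1$ intact when $b<\xi$.

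\paragraph{Nearly balanced hyperedges.} Let all hyperedges have size $d=N^{o(1)}$ and imbalance $\omega\to\infty$. Suppose that $\Delta/d\to\varrho$ and $\Delta/(2\omega^2\log N)\to I_\infty$, with both limits in $(0,\infty)$. Then $s=-1$, $\mu\sim\Delta$, conditions (A) and (B) hold, and $I\to I_\infty$. Parametrize $g$ by $\kappa=\kappa_{d-1}(g)\in(0,1)$. Always $\Phi\le\kappa\Delta/(d-1)$. For fixed $\kappa$ we have $\Phi\to\kappa\varrho$, and a second-order expansion gives $I(g)\to(1-\kappa)^2I_\infty$. Therefore $\lim J>1$ exactly when
\[
\varrho>1\quad\text{and}\quad I_\infty>\Big(\frac{\varrho}{\varrho-1}\Big)^2 .
\]
Table~\ref{tab} shows the size of the effect. The bound $J\le\Delta/(d-1)$ also holds for $\omega=2$, $\Delta=\alpha\log N$ and $d\sim2\Delta$. For large $\alpha$, this is a disassortative model with $d=O(\log N)$ and $I>1>J$.

\begin{table}[h]
\centering
\caption{Threshold value of $I$ for nearly balanced hyperedges.}\label{tab}
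\begin{tabular}{lcccccc}
\toprule
Degree-to-size ratio $\varrho$ & $\le1$ & $1.25$ & $1.5$ & $2$ & $3$ & $11$\\
\midrule
Threshold value of $I$ & $\infty$ & $25$ & $9$ & $4$ & $2.25$ & $1.21$\\
\bottomrule
\end{tabular}
\end{table}

\section{Analysis of the algorithm}\label{sec:analysis}

Section~\ref{sec:dual} reduces tightness to positivity of a matrix $S=D-sW$. Section~\ref{sec:upper} bounds $sW$, uniformly in the layers and sizes, and Section~\ref{sec:lower} treats $D$. Section~\ref{sec:local} describes neighbourhoods in the hypergraph. The theorems are proved in Sections~\ref{sec:proofI} and~\ref{sec:proofJ}.

We condition on $\sigma$ and take $N$ large. The letters $c,C$ denote positive constants that may change from line to line, $\delta_i$ is the $i$th basis vector, and $P$ is the orthogonal projection onto $\{\one,\sigma\}^\perp$. For a given $g$, let
\[
z_k=\frac{sg}{1-skg},\qquad \beta=\av{kz_k^2},\qquad h=\mu-\av{\kappa_k},
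\]
so that $\kappa_k=k|z_k|$ and $\Phi=gh$. The corresponding sums at node $i$ are
\[
D_{ii}=\sum_{e\ni i}A_e\,s\chi_{e,i},\qquad K_i=\sum_{e\ni i}A_e\kappa_{k_e},\qquad
\beta_i=\sum_{e\ni i}A_ek_ez_{k_e}^2,
\]
and $H_i=D_{ii}-K_i$. We write $W_e$ for the adjacency matrix of the clique on $e$, so that $W=\sum_eA_eW_e$.

Since $\av f=N^{-1}\sum_ep_e\sum_{i\in e}f(k_e,\chi_{e,i})$, we may average over the nodes of each candidate inside $\av{\cdot}$. By \eqref{eq:margins}, the average of $\chi+1$ over $e$ is $\omega^2/|e|$, the average of $\chi^2$ is at least one, and at least a third of the nodes have $|\chi|\ge\omega/2$. In particular,
\begin{equation}\label{eq:degree}
\Delta\le\av{\chi^2}.
\end{equation}

\subsection{SDP analysis}\label{sec:dual}

Let $D=\diag(D_{ii})$ and $S=D-sW$, so that $S\sigma=0$. This is the usual dual certificate \cite{AAKL,HWX}.

\begin{lemma}\label{lem:dual}
(a) If $x^TSx>0$ for all nonzero $x\perp\one,\sigma$, then the SDP is tight.

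(b) If $\sigma\sigma^T$ solves \eqref{eq:sdp}, then there is $t\in\mathbb R$ such that $x^T(S+t\diag\sigma)x\ge0$ for all $x\perp\one$.
\end{lemma}

\begin{proof}
A feasible $X$ has range in $\one^\perp$ and objective value $\tr D-\tr(SX)$. Under (a), $\tr(SX)\ge0$, with equality exactly when $X=\sigma\sigma^T$.

As a program over operators on $\one^\perp$, \eqref{eq:sdp} has the strictly feasible point $(N\,\Id-\one\one^T)/(N-1)$. In (b), strong duality therefore gives a diagonal $\Lambda$ such that the form $\Lambda-sW$ is nonnegative on $\one^\perp$ and vanishes at $\sigma$. Hence $(\Lambda-sW)\sigma=t\one$ for some $t$, which means that $\Lambda=D+t\diag\sigma$.
\end{proof}

\subsection{Upper bound on \texorpdfstring{$s\,x^TWx$}{the similarity matrix}}\label{sec:upper}

\begin{proposition}\label{prop:bulk}
Fix $\epsilon,\eta\in(0,1/2]$ and let $d=o(N)$. Suppose that $g\to0$, $gN\to\infty$, $s(d-1)g\le1-\epsilon$ and $\beta\le1-\epsilon$. Then whp
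\[
s\,x^TWx\le(1+\eta)\sum_i\big(g^{-1}+K_i\big)x_i^2\qquad\text{for all }x\perp\one,\sigma.
\]
\end{proposition}

\begin{proof}
We prove a version of the bound for hyperedges sampled with replacement, and then transfer it by convexity.

\emph{Step 1: weights.} Let $\rho=1-1/n$. On $|w|\le2g/\epsilon$, the continuous map
\[
w\mapsto\frac{sg(1-\rho w)}{1-s\rho kg(1-\rho w)}
\]
equals $(1+o(1))z_k$, uniformly in $w$ and $k<d$. As $|z_k|\le g/\epsilon$, it has a fixed point $w_k=(1+o(1))z_k$, and
\begin{equation}\label{eq:w}
w_k=sg(1-\rho w_k)(1+\rho kw_k),
\end{equation}
with both factors in parentheses positive. Moreover,
\[
\av{kw_k^2}\le\beta_0:=1-\epsilon/2,\qquad k|w_k|\le\zeta:=2/\epsilon,\qquad w_*:=\max_k|w_k|\to0.
\]
Since $1/|z_k|\le g^{-1}+d=o(N)$ and $\beta\le1$, we also have $v\le N^2$.

\emph{Step 2: an auxiliary model.} Replace each candidate $e$ by a Poisson$(p_e)$ number of \emph{rows}. Each row has $|e\cap V_+|$ \emph{slots} on side $+$ and $|e\cap V_-|$ on side $-$, and only these two numbers are retained. Place each slot $a$ independently at a uniform node $\iota(a)$ of its side.

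Let $U$ be the slot-by-node matrix with $U_{a\cdot}=(P\delta_{\iota(a)})^T$, and put $\cC=UU^T-\rho\,\Id$. Then $\cC_{ab}=1\{\iota(a)=\iota(b)\}-1/n$ for distinct slots on the same side, and $\cC_{ab}=0$ otherwise. Let $\cR$ be block diagonal, with block $w_k(\one\one^T-\Id)$ for each row with $k+1$ slots. The matrix $\Id+t\rho\cR$ is positive definite for $t\in[0,1]$, and
\[
\det(\Id-t\cR\cC)=\det(\Id+t\rho\cR)\,\det\big(\Id-tU^T(\Id+t\rho\cR)^{-1}\cR U\big).
\]
Suppose that $\cR\cC$ has spectral radius less than one. The last matrix is then symmetric and nonsingular for all $t\in[0,1]$, and equals $\Id$ at $t=0$. It is therefore positive definite at $t=1$. In other words, $\tilde G=U^T(\Id+\rho\cR)^{-1}\cR U$ satisfies $\lambda_{\max}(\tilde G)<1$. Comparing eigenvalues on $\one$ and $\one^\perp$ in each block, and using \eqref{eq:w}, gives
\begin{equation}\label{eq:G}
\tilde G=gP\sum_{\text{rows}}\Big(s\sum_{a\ne b}\delta_{\iota(a)}\delta_{\iota(b)}^T-\rho k|w_k|\sum_a\delta_{\iota(a)}\delta_{\iota(a)}^T\Big)P,
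\end{equation}
where $a,b$ range over the slots of the row.

\emph{Step 3: the spectral radius.} Let $\ell=\lceil C_1\log N\rceil$ for a constant $C_1$, and let $Z=\cC(\cR\cC)^\ell$. We claim that
\begin{equation}\label{eq:moment}
\E\|Z\|_F^2\le N^6\beta_0^\ell .
\end{equation}
Expand $\|Z\|_F^2$ over pairs of slot sequences $(a_0,b_0,\dots,a_\ell,b_\ell)$ with the same first slot and the same last slot. In each sequence $a_j\ne b_j$, and $b_{j-1},a_j$ are distinct slots of one row. We call the latter step a \emph{passage} through that row. The \emph{shape} of the pair records which slots coincide and which rows coincide.

Given the rows, the vectors $P\delta_{\iota(a)}$ are independent and centred. So only shapes in which every slot occurs at least twice contribute. Call the components of the graph with edges $\{a_j,b_j\}$ \emph{classes}. Each class must lie on one side, and different classes contribute independent factors. A class of two slots contributes at most $\E\,\cC_{ab}^2\le1/n$ in absolute value. A class of $j\ge3$ slots contributes at most $(2/n)^{j-1}$, as one sees by keeping only the factors on a spanning tree. Both bounds are at most $4^{j-2}n^{1-j}$.

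Suppose that the shape has $R$ rows, $Q$ classes and $E\le2\ell+2$ slots. Form the connected multigraph on rows and classes in which each slot is an edge joining its row to its class. Its cycle rank is $\gamma=E-R-Q+1$. The two sequences are nonbacktracking walks in this multigraph with the same endpoints, which we call the terminal rows. Only terminal rows can have degree one. Hence
\begin{equation}\label{eq:euler}
\sum(\deg-2)_+\le2\gamma,\qquad R\ge E/2-\gamma+1,
\end{equation}
where the second inequality uses $Q\le E/2$.

We sum over realizations of the shape using the formula for Poisson factorial moments. Order the rows by first visit and sum them out in reverse order. For each row but the first, the side of its first slot is determined by an earlier row. By symmetry of the model, a row with $j$ slots and $r$ passages thus contributes at most $n\av{k^{j-1}|w_k|^r}$, with an extra factor $2$ for the first row. Since every slot occurs at least twice, $r\ge j\ge2$ for a nonterminal row and $r\ge j-2$ for a terminal row. In these two cases, respectively,
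\[
\av{k^{j-1}|w_k|^r}\le\beta_0\,\zeta^{j-2}w_*^{r-j},\qquad
\av{k^{j-1}|w_k|^r}\le v\,\zeta^jw_*^{(r-j)_+}.
\]
There are $2\ell$ passages in total. With $u=(2\ell-E)_+$, \eqref{eq:euler} and $\beta_0\ge1/2$ show that the shape contributes at most
\begin{equation}\label{eq:shape}
CN^4n^{1-\gamma}(4\zeta)^{2\gamma}\beta_0^{R-2}w_*^u\le CN^5(C/N)^\gamma\beta_0^\ell(2w_*)^u.
\end{equation}

To count shapes, suppress all nonterminal vertices of degree two. This leaves at most $2\gamma+2$ vertices, joined by $q\le3\gamma+1$ chains. The walks traverse chains in full, and each chain at least twice. The number of chain traversals is therefore at most $2q+(4\ell+4-2E)\le2q+4+2u$. A shape is determined by the endpoints and lengths of the chains and by the sequence of oriented traversals. As $\gamma\le2\ell+2$, there are at most
\[
(C\ell)^{C(\gamma+1)}(6\gamma+2)^{2u}
\]
shapes with given $E$ and $\gamma$. Put $y=(6\gamma+2)\sqrt{2w_*}$. Since $w_*\to0$,
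\[
y^{2u}\le\ee^{4\ell y}=N^{o(1)(\gamma+1)},
\]
uniformly in $\gamma$. Summing \eqref{eq:shape} over shapes, $E$ and $\gamma$ gives $N^{5+o(1)}\beta_0^\ell$, which proves \eqref{eq:moment}.

Now $\|(\cR\cC)^{\ell+1}\|\le\zeta\|Z\|_F$. For large $C_1$, Markov's inequality and Step 2 give $\P(\lambda_{\max}(\tilde G)\ge1)\le N^{-20}$. The number of rows is Poisson with mean at most $N^3$, and each row contributes norm $O(N^2)$ to \eqref{eq:G}. Thus $\E\|\tilde G\|^2=O(N^{10})$, and by Cauchy--Schwarz
\begin{equation}\label{eq:convex}
\E\big(\lambda_{\max}(\tilde G)-1\big)_+\to0.
\end{equation}

\emph{Step 4: transfer.} Since $1-\ee^{-p_e}\le p_e$, we can couple the models so that $e$ produces no row when $A_e=0$. Its expected number of rows given $A_e$ is then $A_e$. We place the slots by the coupling behind Hoeffding's comparison of sampling with and without replacement \cite{Hoe}. For each side of a row produced by $e$, draw the pattern of coincidences of independent uniform samples from $V_\pm$. Then assign distinct uniformly chosen nodes of $e\cap V_\pm$ to the blocks of this pattern. Given the slot numbers of all rows, the underlying sets are independent and uniform, so the placement has the law required in Step 2.

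Given $e$, the two inner sums in \eqref{eq:G} have expectations $W_e+L_e/n$ and $\diag(\one_e)$. Here $L_e$ is the Laplacian of the two cliques on $e\cap V_\pm$, so $0\preceq L_e\preceq2k\diag(\one_e)$. Also $2k/n=o(\kappa_k)$ uniformly in $k$, because $1/|z_k|=o(N)$. It follows that
\[
\E[\tilde G\mid A]\succeq gP\big(sW-(1+\eta)\diag(K_i)\big)P.
\]
By Jensen's inequality and \eqref{eq:convex}, whp the largest eigenvalue of the right side is at most $1+\eta$. This is the assertion.
\end{proof}

\subsection{Lower bound on \texorpdfstring{$D_{ii}$}{the diagonal}, and its sharpness}\label{sec:lower}

Chernoff's bound makes $D_{ii}$ positive when $I>1$, as in \cite{AAKL}. The next lemma shows that the resulting lower bound also dominates the spectral noise.

\begin{lemma}\label{lem:margin}
Suppose that (i) or (ii) of Theorem~\ref{thm:I} holds and $\liminf I>1$. Then there is $\theta\ge c\log N$ such that $\min_iD_{ii}\ge c\theta$ whp and $v=o(\theta^2)$. In case (i), also $d=o(\theta)$.
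\end{lemma}

\begin{proof}
Let $\psi(\lambda)=\av{1-\ee^{-\lambda s\chi}}$ and suppose that $I\ge1+3\epsilon$, with $\epsilon\in(0,1]$. Put $d_*=d_0$ in case (i) and $d_*=1$ in case (ii). We first show that a value $\lambda=O(1/d_*)$ is nearly optimal.

Fix $\eta\in(0,1/2]$ and let $\lambda_1=\Gamma/d_*$, with $\Gamma\ge2$ a large constant. We write $\psi$ as a nonnegative combination of concave functions $f\le1$ with $f(0)=0$, each satisfying
\begin{equation}\label{eq:alt}
f'(\lambda_1)\le0\quad\text{or}\quad f(\lambda_1)\ge1-\eta.
\end{equation}
In case (ii), take $f=1-\ee^{\lambda\chi}$; then \eqref{eq:alt} holds because $\chi$ is an integer. In case (i), average over a candidate of size $r$ to get
\[
f(\lambda)=1-\frac{r+\omega}{2r}\ee^{-\lambda(\omega-1)}-\frac{r-\omega}{2r}\ee^{\lambda(\omega+1)}.
\]
If $f'(\lambda_1)>0$, then $\omega\ge2$ and the second subtracted term is smaller than the first. This gives $\tanh(\Gamma\omega/r)\le\tanh(\lambda_1\omega)<\omega/r$, which forces $\omega\ge r/2$. So $f(\lambda_1)\ge1-2\ee^{-\Gamma/4}$, proving \eqref{eq:alt}.

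For $\lambda\ge2\lambda_1$ we deduce $f(\lambda_1)\ge(1-\eta)f(\lambda)$. This follows from \eqref{eq:alt} if $f(\lambda)\ge0$, and from $f(\lambda_1)\ge(\lambda_1/\lambda)f(\lambda)$ otherwise. Hence $\max_{[0,2\lambda_1]}\psi\ge(1-\eta)I\log N$.

Take $\eta$ small, and let $\lambda$ be the least positive solution of $\psi(\lambda)=(1+\epsilon)\log N$. Then $\lambda\le C/d_*$ and $\psi'(\lambda)\ge0$. Set $\theta=\lambda^{-1}\log N\ge cd_*\log N$. Chernoff's bound gives
\[
\P(D_{ii}\le\epsilon\theta/2)\le\ee^{\lambda\epsilon\theta/2-\psi(\lambda)}=N^{-1-\epsilon/2},
\]
so $\min_iD_{ii}\ge c\theta$ whp. In case (i), $d/\theta\le C(d/d_0)/\log N\to0$.

It remains to bound $v$. The function $\phi(y)=1-(1+y)\ee^{-y}$ satisfies $\phi(y)\ge c\min(1,y^2)$, and $\phi(y)\ge y^2/2$ for $y\le0$. Moreover,
\begin{equation}\label{eq:phi}
\av{\phi(\lambda s\chi)}=\psi(\lambda)-\lambda\psi'(\lambda)\le2\log N.
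\end{equation}

In case (i), the inequality $\psi(\lambda)\ge0$ and averaging over each candidate give
\[
(1-\ee^{-\lambda})\Delta\le\av{1-\ee^{-\lambda(\chi+1)}}\le\av{\min(1,\lambda\omega^2/d_0)}.
\]
Multiply by $\lambda d_0\le C$. Since a third of the nodes of a candidate have $|\chi|\ge\omega/2$, we obtain from \eqref{eq:phi}
\[
\lambda^2d_0\Delta\le C\av{\min(1,\lambda^2\omega^2)}\le C\av{\min(1,\lambda^2\chi^2)}\le C\log N.
\]
Thus $v\le d\Delta\le C(d/d_0)\theta^2/\log N=o(\theta^2)$.

In case (ii), put $y=-\lambda\chi$. In a candidate with $\omega\le1$ we have $|y|\le C$. If $\omega\ge2$, at least half of the nodes have $y=-\lambda(\omega-1)<0$, and all have $|y|\le3\lambda(\omega-1)$. So \eqref{eq:phi} gives $\lambda^2\av{\chi^2}\le C\log N$. By \eqref{eq:degree}, $v\le Cd\theta^2/\log N$, which settles the case $d=o(\log N)$. Finally, $\ee^{-y}-1+y\le\phi(y)+y^2/2$ for all $y$, so
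\[
\lambda\mu=\psi(\lambda)+\av{\ee^{-y}-1+y}\le C\log N.
\]
Thus $\mu\le C\theta$, which settles the case $v=o(\mu^2)$.
\end{proof}

For the rest of this subsection assume (A), and let $0\le\kappa_k\le C$. The choice $\kappa_k=0$, for which $H_i=D_{ii}$, is allowed. Put $Y=s\chi-\kappa_k$ and $\Psi(\lambda)=\av{1-\ee^{-\lambda Y}}$. Condition (A) implies $|\xi|\ge1/C_0$. Together with \eqref{eq:degree} this gives, for $\lambda\ge0$,
\begin{equation}\label{eq:Y}
|Y|\le C|\xi|,\qquad\av{Y^2}\le C\xi^2\log N,\qquad\Psi''(\lambda)\le-C_0^{-1}\xi^2\log N.
\end{equation}
As $\Psi(0)=0$ and $\Psi'(0)=h\le\mu$, it follows that
\begin{equation}\label{eq:Psi}
\sup_{\lambda\ge0}\Psi(\lambda)\le\frac{C_0h_+^2}{2\mu^2}\log N,\qquad\Psi(\lambda)<0\ \text{ for }\lambda>\frac{2C_0}{|\xi|}.
\end{equation}

\begin{lemma}\label{lem:tilt}
Suppose also that $\max_ep_e\to0$ and $\sup_{\lambda\ge0}\Psi\le(1-\epsilon)\log N$, with $\epsilon\in(0,1)$ fixed. There are $0\le\lambda\le2C_0/|\xi|$ and $t\ge c\mu$ such that
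\[
\pi:=\ee^{-\Psi(\lambda)-\lambda t}\ge N^{-1+\epsilon/2}
\]
and the following holds. Under the law $\Q$ with density proportional to $\ee^{-\lambda H_i}$, the $A_e$ are independent with means at most $Cp_e$, and $H_i=-t+o(\mu)$ whp. Every event $\mathcal E$ with $\Q(\mathcal E)\to1$ on which $H_i=-t+o(\mu)$ has $\P(\mathcal E)\ge\pi N^{-o(1)}$.
\end{lemma}

\begin{proof}
Let $\lambda\ge0$ be minimal with $\Psi'(\lambda)\le-\epsilon\mu/(4C_0)$, and put $t=-\Psi'(\lambda)$. By \eqref{eq:Y}, $\lambda\le2C_0/|\xi|$. Either $\lambda=0$ or $t=\epsilon\mu/(4C_0)$, so $\lambda t\le(\epsilon/2)\log N$. This proves the bound on $\pi$.

As $\lambda|Y|\le C$, the tilted probability of $e\ni i$ is $p_e\ee^{-\lambda Y}(1+O(p_e\lambda|Y|))$. By \eqref{eq:Y}, under $\Q$ the variable $H_i$ has mean $-t+o(\mu)$ and variance $O(\mu^2/\log N)$. Also $\E\ee^{-\lambda H_i}=\ee^{-\Psi(\lambda)}N^{o(1)}$. The result follows from Chebyshev's inequality and the identity $\P(\mathcal E)=\E[\ee^{-\lambda H_i}]\,\E_\Q[\ee^{\lambda H_i}1_{\mathcal E}]$.
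\end{proof}

\subsection{Local structure}\label{sec:local}

In this subsection we assume (A), (B) and
\begin{equation}\label{eq:g}
c/\mu\le g\le C/\mu,\qquad s(d-1)g\le1-c.
\end{equation}
Then $|z_k|\asymp1/\mu$, $\kappa_k\asymp k/\mu\le C$ and $\beta\le C$. Recall that $\mu\ge c\log N$. The \emph{incidence graph} joins each hyperedge to its nodes, and the distance between two nodes is the least number of hyperedges on a path joining them. Fix $\eta>0$, and call node $i$ \emph{typical} if
\[
|H_i-h|\le\eta\mu\quad\text{and}\quad|\beta_i-\beta|\le\eta.
\]

\begin{lemma}\label{lem:local}
(a) Whp, for all $i$,
\[
|D_{ii}|+K_i\le C\mu,\qquad\sum_jW_{ij}\le C\mu^2,\qquad\sum_{e\ni i}A_e|\chi_{e,i}|\le\frac{C\mu^2}{\log N}.
\]

(b) Fix a connected bipartite graph of cycle rank $\gamma$. The expected number of its copies in the incidence graph, with the images of $j$ of its nodes prescribed, is at most $N^{1-\gamma-j+o(1)}$.

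(c) There is $\delta=\delta(\eta)>0$ such that, for every fixed $r$ and every set $T$ of $r$ nodes, all nodes of $T$ are atypical with probability $O(N^{-\delta r})$. This remains true given the presence of a bounded number of specified hyperedges. One may also condition on all $A_e$ with $e\ni o$, for a node $o\notin T$, provided that boundedly many of the hyperedges at $o$ meet $T$.
\end{lemma}

\begin{proof}
Part (a) follows from Bernstein's inequality, using $\av{|\chi|}\le\av{\chi^2}$ and $\sum_jW_{ij}\le C\mu K_i$.

Among the candidates through one node of $T$ with a given layer and community profile, the fraction containing $T$ is at most $(d/(n-r))^{r-1}$. Hence
\begin{equation}\label{eq:codegree}
\sum_{e\supset T}p_e\le N^{1-r+o(1)}.
\end{equation}
Multiplying these bounds over the hyperedges of a copy and summing over its free nodes proves (b). Note that \eqref{eq:codegree} also gives $\max_ep_e\to0$.

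For (c), choose for each $i\in T$ one of the four deviations $\pm(H_i-h)/\mu$ and $\pm(\beta_i-\beta)$. Each has the form $\sum_{e\ni i}(A_e-p_e)y_{e,i}$, with $|y_{e,i}|\le C/\log N$ and $\sum_ep_ey_{e,i}^2\le C/\log N$. Apply Chernoff's bound to their sum with parameter $t=\delta'\log N$, for a small constant $\delta'$. By \eqref{eq:codegree}, the conditioned candidates and those meeting $T$ more than once contribute $O(1)$ to the exponent. So all $r$ deviations exceed $\eta$ with probability at most
\[
\exp\big(-rt\eta+Crt^2/\log N+O(1)\big),
\]
where $C$ does not depend on $r$. Take $\delta'\le\eta/(2C)$ and sum over the $4^r$ choices.
\end{proof}

The penalty $\kappa_k$ arises from the following inequality.

\begin{lemma}\label{lem:edge}
Let a node set $e$ consist of a parent $i$ and a set $T$ of at most $k$ children, where $1\le k<d$. Then
\begin{align}
s\,x^TW_ex&\le\kappa_kx_i^2+(g^{-1}-s)\sum_{j\in T}x_j^2,\label{eq:edge}\\
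|x^TW_ex|&\le\frac k\mu x_i^2+(\mu+k)\sum_{j\in T}x_j^2.\label{eq:edge2}
\end{align}
Equality holds in \eqref{eq:edge} if $|T|=k$ and $x_j=z_kx_i$ for all $j\in T$.
\end{lemma}

\begin{proof}
With $y=\sum_Tx_j$, we have $x^TW_ex=2x_iy+y^2-\sum_Tx_j^2$ and $y^2\le k\sum_Tx_j^2$. For \eqref{eq:edge}, use $2sx_iy\le\kappa_kx_i^2+y^2/\kappa_k$ and $1/\kappa_k+s=1/(kg)$. Both inequalities are equalities in the stated case. For \eqref{eq:edge2}, use $2|x_iy|\le kx_i^2/\mu+\mu y^2/k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:I}}\label{sec:proofI}

We use the fact that a sum $X$ of independent $[0,1]$-valued variables satisfies
\begin{equation}\label{eq:poisson}
\P(X\ge x)\le(\ee\,\E X/x)^x\qquad(x>\E X).
\end{equation}

\paragraph{Sufficiency.} Take $\theta$ from Lemma~\ref{lem:margin}. We can choose $g$ with $1+\sqrt v\ll1/g\ll\min(\theta,N)$, and also $d\ll1/g$ in case (i). Then $|z_k|\le2g$, $\kappa_k\le1$ and $\beta\le4g^2v\to0$, so Proposition~\ref{prop:bulk} applies. Since $\E K_i\le2gv=o(\theta)$ and $\theta\ge c\log N$, \eqref{eq:poisson} gives $\max_iK_i=o(\theta)$ whp. Hence whp $x^TSx\ge(c-o(1))\theta\|x\|^2$ for all $x\perp\one,\sigma$. Lemma~\ref{lem:dual}(a) gives tightness.

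\paragraph{Necessity.} Apply Lemma~\ref{lem:tilt} with $\kappa_k=0$. It provides events $\mathcal E_i=\{|D_{ii}+t|\le o(\mu)\}$, each of probability at least $\pi N^{-o(1)}$. For distinct $i,j\in V_+$,
\[
\log\E\ee^{-\lambda(D_{ii}+D_{jj})}\le-2\Psi(\lambda)+\sum_{e\ni i,j}p_e(\ee^{-\lambda s\chi_{e,i}}-1)^2.
\]
The last sum is at most $C\lambda^2\av{\chi^2}d/(n-1)=o(\log N)$. Chernoff's bound thus gives $\P(\mathcal E_i\cap\mathcal E_j)\le\pi^2N^{o(1)}$. Since $n\pi\to\infty$, the second moment inequality shows that some $\mathcal E_i$ with $i\in V_+$ occurs with probability at least $N^{-o(1)}$.

We raise this probability by concentration. Let $Z$ be the maximum of finitely many sums $\sum_ef_e(A_e)$, whose terms are centred and bounded in absolute value by $b$, and whose variances are at most $V$. By \cite[Theorems 1.1 and 1.2]{KR},
\[
\P(|Z-\E Z|\ge x)\le2\exp\Big(-\frac{x^2}{2V+4b\,\E Z+3bx}\Big).
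\]
Take $Z=\max_{i\in V_+}(\mu-D_{ii})$. By (A) we may use $b=C_0\mu/\log N$ and $V=C_0\mu^2/\log N$, and Bernstein's inequality gives $\E Z\le C\mu$. So $\P(|Z-\E Z|\ge t/8)\le2N^{-c}$. As $Z\ge\mu+t-o(\mu)$ with probability at least $N^{-o(1)}$, we get $\E Z\ge\mu+3t/4$. Hence whp some $i\in V_+$ has $D_{ii}\le-t/2$. By symmetry, the same holds for some $j\in V_-$.

Exchanging the labels of $i$ and $j$ changes the objective of \eqref{eq:sdp} by
\[
-4(D_{ii}+D_{jj})-8sW_{ij}\ge4t-8sW_{ij}.
\]
This is positive if $s=-1$. If $s=+1$, then
\[
\Delta\le\av{\chi+1}=\av{(\chi+1)^2/(k+1)}\le4\av{\chi^2}/d_0 ,
\]
so (i) and (A) give $v=o(\mu^2)$. Together with $v=o(N^2)$, this shows that every entry of $W$ has mean at most $v/(n-1)=o(\mu)$. By \eqref{eq:poisson}, whp all entries are $o(\mu)$, and the change is again positive. So $\sigma\sigma^T$ is not optimal.\qed

\subsection{Proof of Theorem~\ref{thm:J}}\label{sec:proofJ}

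In both directions, $L$ is a large constant, and the constants $c,C$ do not depend on $L$.

\subsubsection*{Sufficiency}

\emph{Choice of $g$.} For some fixed $\epsilon>0$, there is $g_1$ with $\Phi(g_1),I(g_1)\ge1+2\epsilon$. By decreasing $g_1$ we may assume that $\Phi(g_1)=1+2\epsilon$. By \eqref{eq:Psi}, whose proof uses only $\kappa_k\ge0$, we have $h(g_1)\ge c\mu$, so $g_1\le C/\mu$.

For a small constant $\epsilon'\in(0,\epsilon]$, let $g$ be the least positive solution of $\Phi(g)=1+\epsilon'$. Then $g\ge1/\mu$. Since $h$ is decreasing, $g/g_1\le(1+\epsilon)/(1+2\epsilon)$, and so \eqref{eq:g} holds. Differentiation shows that $\Phi$ is concave and $g\Phi'=\Phi-\beta$. Therefore
\[
\beta(g)\le1+\epsilon'-\epsilon g/g_1\le1+\epsilon'-\epsilon/C.
\]
For small $\epsilon'$ this is at most $1-c$, so Proposition~\ref{prop:bulk} applies.

We have $I(g)\ge1+2\epsilon$, and by \eqref{eq:Psi} the maximizing $\lambda$ is at most $2C_0/|\xi|$. Chernoff's bound gives $\P(H_i\le\epsilon\mu/(2C_0))\le N^{-1-\epsilon}$. Also $h-g^{-1}=\epsilon'/g\ge c\mu$. Take $\eta$ small and let $B$ be the set of atypical nodes. By Lemma~\ref{lem:local}(a), whp
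\begin{equation}\label{eq:H}
H_i\ge c\mu\ \text{ for all }i,\qquad D_{ii}-(1+\eta)(g^{-1}+K_i)\ge c\mu\ \text{ for }i\notin B.
\end{equation}

\emph{Near the atypical nodes.} Let $B_r$ be the set of nodes within distance $r$ of $B$. By Lemma~\ref{lem:local}(a,c) and Markov's inequality, $|B_L|\le N^{1-\delta/2}$ whp. Let $\cF$ be the set of hyperedges meeting $B_L$, and put $W_\cF=\sum_{e\in\cF}W_e$. Set $r_0=\lceil2/\delta\rceil$.

Whp every component of the incidence graph of $\cF$ has fewer than $r_0$ nodes of $B$. Indeed, each of its nodes is within distance $L+1$ of a node of $B$ in the same component. So $r_0$ nodes of $B$ in one component would give a tree of bounded size containing $r_0$ atypical nodes. By Lemma~\ref{lem:local}(b,c), the expected number of such trees is at most $N^{1-\delta r_0+o(1)}\to0$. The components therefore have bounded diameter. By Lemma~\ref{lem:local}(b) with $\gamma=2$, whp each has at most one cycle.

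By deleting at most $r_0$ incidences per component, we obtain a forest in which each tree contains at most one node of $B$. Each deletion removes from $W_\cF$ the adjacency matrix of a star, which has norm at most $\sqrt d$. As $W_\cF$ is block diagonal over components, the total change has norm at most $r_0\sqrt d=o(\mu)$.

Root each tree at its node of $B$, if it has one, and otherwise at any node. Every node is then a child in at most one hyperedge, and nodes of $B$ are never children. Sum \eqref{eq:edge} and \eqref{eq:edge2} over the trimmed hyperedges, using their original values of $k$. This gives
\[
s\,x^TW_\cF x\le\sum_iK_ix_i^2+g^{-1}\sum_{i\notin B}x_i^2+o(\mu)\|x\|^2,\qquad\|W_\cF\|\le C\mu.
\]
With \eqref{eq:H}, we conclude that
\begin{equation}\label{eq:near}
x^TSx\ge c\mu\|x\|^2\qquad\text{for all $x$ supported on }B_L.
\end{equation}

\emph{Gluing.} Let $x\perp\one,\sigma$ be a unit vector. For some $0\le r<L$, the coordinates at distance $r$ or $r+1$ from $B$ have squared norm at most $2/L$. Write $x=x'+x''$, where $x'$ is the restriction of $x$ to $B_r$. Only those two sets of coordinates, and only hyperedges of $\cF$, contribute to $x'^TSx''$. Thus $|x'^TSx''|\le C\mu/L$.

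Next, $\|x''-Px''\|=\|x'-Px'\|\le\sqrt{|B_L|/n}\le2N^{-\delta/4}$, while $W$ and $\diag(g^{-1}+K_i)$ have norm at most $N^{o(1)}$. So the inequality of Proposition~\ref{prop:bulk} holds for $x''$ up to an additive $o(1)$. As $x''$ vanishes on $B$, \eqref{eq:H} gives $x''^TSx''\ge c\mu\|x''\|^2-o(1)$. Adding \eqref{eq:near} for $x'$, we get
\[
x^TSx\ge c\mu-C\mu/L-o(1)>0
\]
for large $L$. Lemma~\ref{lem:dual}(a) gives tightness.

\subsubsection*{Necessity}

\emph{Choice of $g$.} Suppose that $J<1-\epsilon$, with $\epsilon\in(0,1/2]$ fixed. Let $g$ be the least positive number satisfying one of
\[
\Phi(g)=1-\epsilon,\qquad g=\sqrt{C_0}/\mu,\qquad\beta(g)=1,\qquad s(d-1)g=1-\epsilon/2.
\]
Then $\Phi\le1-\epsilon$ and $\beta\le1$. Each of the four equations implies $g\ge c/\mu$, by (B) and $\Phi\le g\mu$. So \eqref{eq:g} holds, and
\begin{equation}\label{eq:deficit}
h-g^{-1}\le-\epsilon/g\le-c\mu.
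\end{equation}
The first equation implies $I(g)\le1-\epsilon$ by the definition of $J$. The second implies the same by \eqref{eq:Psi}, since $h\le1/g$. Passing to subsequences, we may therefore assume that one of the following holds for all $N$:
\[
\text{(a) }I(g)\le1-\epsilon;\qquad\text{(b) }\beta=1;\qquad\text{(c) }s=1\text{ and }(d-1)g=1-\epsilon/2.
\]

\emph{Finding a root.} Take $\eta=1/(4L)$. A root is a node $o$ in cases (a) and (b), and a hyperedge $e_0$ of size $d$ in case (c). Call it \emph{good} if the hyperedges meeting its $L$-neighbourhood form a tree in the incidence graph, and all nodes of that neighbourhood are typical. In case (a) we require $H_o\le-c\mu$ in place of typicality of $o$. We claim that whp good roots exist, and in cases (a) and (b) they exist in both communities.

In case (b), any fixed node is good whp by Lemma~\ref{lem:local}(b,c).

In case (a), take $t$ from Lemma~\ref{lem:tilt}. Let $\mathcal E_o$ be the event that $H_o=-t+o(\mu)$, that the hyperedges at $o$ meet only in $o$, and that $\sum_jW_{oj}\le\mu^3$. The last two properties hold whp under $\Q$, because the tilt multiplies each probability by at most $C$. Hence $\P(\mathcal E_o)\ge N^{-1+\epsilon/3}$. Let $X$ count these events in one community. For $o\ne o'$, they are independent given $W_{oo'}=0$, which has probability $1-o(1)$. Thus
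\[
\E X^2\le(1+o(1))(\E X)^2+(1+\mu^3)\E X,
\]
and $X\ge\E X/2$ whp.

Now condition on the hyperedges at $o$, with $\mathcal E_o$ holding. If $o$ is not good, then a path of bounded length, using no hyperedge at $o$, leads from a neighbour of $o$ to another neighbour, to a short cycle, or to an atypical node. There are at most $N^{o(1)}$ neighbours, so by Lemma~\ref{lem:local}(b,c) this has probability $o(1)$. By Markov's inequality, whp most of the nodes counted by $X$ are good.

In case (c), the number of hyperedges of size $d$ is whp at least half its mean, by (B). Given that $e_0$ is present, it is good with probability $1-o(1)$, by the same argument with the nodes of $e_0$ in place of the neighbours of $o$. Markov's inequality again proves the claim.

\emph{A test vector.} We work on the event of Lemma~\ref{lem:local}(a). Given a good root, set $x=1$ on $o$, or on $e_0$. Going down the tree to depth $L$, give the children in a hyperedge of size $k+1$ the value of their parent multiplied by $z_k$. Set $x=0$ elsewhere. Let $m_r$ be the sum of $x_j^2$ at depth $r$, and let $m=m_1+\dots+m_L$.

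The hyperedge joining a node $j$ to its parent contributes $O(1/\mu)$ to $\beta_j$. So typicality gives $|m_{r+1}-\beta m_r|\le2\eta m_r$ for $1\le r<L$, and also for $r=0$ in case (b). Since $\beta\le1$, we obtain $m_L\le2m/L$. In case (b) we also obtain $m\ge L/2$.

The equality case of \eqref{eq:edge} gives
\[
x^TSx=T_0+\sum_{j\text{ at depth }1,\dots,L}\big(H_j-g^{-1}+O(1)\big)x_j^2+\sum_{j\text{ at depth }L}K_jx_j^2 .
\]
Here $T_0=H_o$ in cases (a) and (b), and $T_0=\sum_{j\in e_0}(H_j+\kappa_{d-1})-d(d-1)$ in case (c). By \eqref{eq:deficit}, for large $L$,
\[
x^TSx\le T_0-\big(c-C/L-o(1)\big)\mu m\le T_0-c\mu m/2.
\]
In case (a), $T_0\le-c\mu$. In case (b), $T_0\le2\mu$ and $m\ge L/2$. In case (c), $T_0\le d\,(-\epsilon/(2g)+\eta\mu+O(1))\le-c\mu m_0$. So in every case, for large $L$,
\begin{equation}\label{eq:negative}
x^TSx\le-c\mu\|x\|^2.
\end{equation}

The children of a node $j$ contribute $\sigma_jx_j^2\sum_ez_{k_e}^2\chi_{e,j}$ to $\sum_i\sigma_ix_i^2$, where $e$ ranges over the hyperedges below $j$. By Lemma~\ref{lem:local}(a), this is $O(x_j^2/\log N)$. In case (c), the imbalance of $e_0$ is $O(|\xi|)=o(d)$, because $d\asymp\mu$. Therefore
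\begin{equation}\label{eq:balance}
\sum_i\sigma_ix_i^2=o(\|x\|^2)+\begin{cases}\sigma_o&\text{in cases (a) and (b)},\\0&\text{in case (c)}.\end{cases}
\end{equation}

\emph{Contradiction.} Suppose that $\sigma\sigma^T$ is optimal, and let $t'$ be the multiplier from Lemma~\ref{lem:dual}(b). A vector $y$ supported on $N^{o(1)}$ nodes is within $N^{-1/2+o(1)}\|y\|$ of $\one^\perp$, and $\|S\|\le N^{o(1)}$. Hence
\[
y^TSy+t'\sum_i\sigma_iy_i^2\ge-o(1)(1+|t'|)\|y\|^2.
\]
Taking $y=\delta_i$ with $t'\sigma_i\le0$ shows that $|t'|\le C\mu$. Now take $y=x$, choosing the root with $t'\sigma_o\le0$ in cases (a) and (b). By \eqref{eq:balance} we get $x^TSx\ge-o(\mu)\|x\|^2$, which contradicts \eqref{eq:negative}.\qed

\section{Conclusions}\label{sec:conclusion}

The criterion $I>1$ of \cite{AAKL} extends to any number of layers and to hyperedges of size up to $o(N)$, under conditions (i) and (ii) of Theorem~\ref{thm:I}, whose orders are optimal. When the size or the spectral noise is comparable to the mean margin, each hyperedge pays the penalty \eqref{eq:kappa}, and under (A) and (B) the tightness threshold is $J=1$. The following questions remain open.

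\begin{itemize}
\item Theorem~\ref{thm:J} assumes $\mu=N^{o(1)}$ so that neighbourhoods are nearly trees. Proposition~\ref{prop:bulk} has no such restriction, and we expect \eqref{eq:J} to remain correct for polynomial sizes.
\item When $J<1<I$, we do not know whether the rounding step of Algorithm~\ref{alg} still recovers the labels.
\item The information-theoretic threshold given $W$ is not determined here for large hyperedges.
\item Unequal communities, asymmetric probabilities, or more than two communities should require one parameter $g$ for each community.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{ABH} Abbe, E., Bandeira, A.S., Hall, G.: Exact recovery in the stochastic block model. IEEE Trans. Inf. Theory 62 (2016)
\bibitem{AAKL} Alaluusua, K., Avrachenkov, K., Vinay Kumar, B.R., Leskel\"a, L.: Multilayer hypergraph clustering using the aggregate similarity matrix. WAW 2023. arXiv:2301.11657
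\bibitem{ADK} Alt, J., Ducatez, R., Knowles, A.: Extremal eigenvalues of critical Erd\H os--R\'enyi graphs. Ann. Probab. 49 (2021)
\bibitem{Ban} Bandeira, A.S.: Random Laplacian matrices and convex relaxations. Found. Comput. Math. 18 (2018)
\bibitem{BBK} Benaych-Georges, F., Bordenave, C., Knowles, A.: Spectral radii of sparse random matrices. Ann. Inst. Henri Poincar\'e Probab. Stat. 56 (2020)
\bibitem{BGP} Bresler, G., Guo, C., Polyanskiy, Y.: Thresholds for reconstruction of random hypergraphs from graph projections. COLT 2024. arXiv:2502.08840
\bibitem{CEH} Chodrow, P., Eikmeier, N., Haddock, J.: Nonbacktracking spectral clustering of nonuniform hypergraphs. arXiv:2204.13586
\bibitem{CZ} Cole, S., Zhu, Y.: Exact recovery in the hypergraph stochastic block model: a spectral algorithm. Linear Algebra Appl. 593 (2020)
\bibitem{DW} Dumitriu, I., Wang, H.-X.: Optimal and exact recovery on the general non-uniform hypergraph stochastic block model. arXiv:2304.13139
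\bibitem{FSZ} Fernandez V, M., Stephan, L., Zhu, Y.: Achieving the Kesten--Stigum bound in the non-uniform hypergraph stochastic block model. arXiv:2604.20907
\bibitem{GJ} Gaudio, J., Joshi, N.: Community detection in the hypergraph SBM: exact recovery given the similarity matrix. COLT 2023. arXiv:2208.12227
\bibitem{GD} Ghoshdastidar, D., Dukkipati, A.: Consistency of spectral hypergraph partitioning under planted partition model. Ann. Statist. 45 (2017)
\bibitem{GFL} Guo, S., Fang, E.X., Lu, J.: Tightness and error exponents of SDP with logarithmically many communities. arXiv:2610.09303
\bibitem{HWX} Hajek, B., Wu, Y., Xu, J.: Achieving exact cluster recovery threshold via semidefinite programming. IEEE Trans. Inf. Theory 62 (2016)
\bibitem{Hoe} Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58 (1963)
\bibitem{JMR} Javanmard, A., Montanari, A., Ricci-Tersenghi, F.: Phase transitions in semidefinite relaxations. Proc. Natl. Acad. Sci. USA 113 (2016)
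\bibitem{KBG} Kim, C., Bandeira, A.S., Goemans, M.X.: Stochastic block model for hypergraphs: statistical limits and a semidefinite programming approach. arXiv:1807.02884
\bibitem{KR} Klein, T., Rio, E.: Concentration around the mean for maxima of empirical processes. Ann. Probab. 33, 1060--1077 (2005)
\bibitem{LKC} Lee, J., Kim, D., Chung, H.W.: Robust hypergraph clustering via convex relaxation of truncated MLE. IEEE J. Sel. Areas Inf. Theory 1 (2020)
\bibitem{SZ} Stephan, L., Zhu, Y.: Sparse random hypergraphs: non-backtracking spectra and community detection. FOCS 2022. arXiv:2203.07346
\bibitem{Wang} Wang, H.-X.: Information-theoretic limits and strong consistency on binary non-uniform hypergraph stochastic block models. arXiv:2306.06845
\bibitem{ZT} Zhang, Q., Tan, V.Y.F.: Exact recovery in the general hypergraph stochastic block model. IEEE Trans. Inf. Theory 69 (2023)
\end{thebibliography}

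\end{document}
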